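# The Exact Step-Size Threshold of Successive Convex Approximation for Constrained Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine the power-law step sizes for which the successive convex approximation based off-policy optimization (SCAOPO) algorithm of Tian, Liu, Huang and Luo converges. The algorithm averages its estimates with weights $\alpha_t\asymp t^{-\kappa_1}$ and moves the policy with steps $\beta_t\asymp t^{-\kappa_2}$. Its almost sure convergence to Karush-Kuhn-Tucker (KKT) points was stated for all $1/2<\kappa_1<\kappa_2\le1$. We prove that, under the Slater condition, this guarantee holds if and only if $\kappa_1+2\kappa_2>2$, that is, $\sum_t\beta_t\sqrt{\alpha_t}<\infty$. A single finite constrained Markov decision process (CMDP) with one constraint defeats all remaining schedules, from every initial point and however small the initial step. In this example, the noise in the constraint estimate drives a ratchet that lifts the objective infinitely often. Finally, we show that a dead zone on the constraint estimate restores convergence on the whole range, with no additional samples.

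## I. Introduction

### A. Background

Constrained reinforcement learning seeks a policy that minimizes one long-run cost while keeping others within limits. For parameterized policies the problem is non-convex, and the usual goal is a KKT point. SCAOPO [1] builds on constrained stochastic successive convex approximation (CSSCA) [2]. It keeps moving averages of the cost values and gradients and solves a convex surrogate problem at each iteration. Theorem 1 of [1] asserts that, given a feasible start and a small initial step, every limit point satisfying the Slater condition is almost surely a KKT point.

The step-size conditions of that theorem are of Robbins-Monro type. They suit errors that enter the descent inequality squared, as gradient errors do. An error in a constraint value enters to the first power, because the algorithm pays to repair each apparent violation. These violations have size $\sqrt{\alpha_t}$, so the natural bound on the total payment is $\sum_t\beta_t\sqrt{\alpha_t}$, which may be infinite. We show that this series decides convergence.

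### B. Related Works

Three lines of work are relevant.

**Convergence by summable errors:** Unconstrained stochastic gradient methods have stationary limit points under square-summable steps [3]. Averaged estimates for smooth nested objectives can be analyzed by charging their lag to the length of the steps [4], a device we also use. For expectation constraints, [1] and [2] state convergence on the entire two-time-scale Robbins-Monro range.

**Convergence under a Sard condition:** Errors that vanish without being summable are usually handled by assuming that the critical values contain no interval [5], [6]. For expectation constraints, Choudhary et al. [7] study a different method, based on unbiased estimates of the search direction. They show that some limit point is a KKT point, and that all are under this assumption.

**Counterexamples:** Whitney [8] constructed a function that is not constant on an arc of critical points. The closest example to ours is due to Ríos-Zertuche [9]. He builds a nonsmooth function together with a subgradient sequence that climbs such an arc and has non-critical limit points. We borrow the idea of climbing a Whitney arc. We also borrow from the theory of Brownian motors [10] the idea of rectifying noise with an asymmetric periodic profile.

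### C. Contributions

- **Convergence above the threshold:** If $\kappa_1+2\kappa_2>2$ and the limit points satisfy the Slater condition, they are all KKT points. No Sard condition is needed.
- **Failure at and below the threshold:** One CMDP, satisfying the Slater condition everywhere, produces non-KKT limit points whenever $\kappa_1+2\kappa_2\le2$. Thus Theorem 1 of [1] and Theorem 1 of [2] are false on part of their stated range, for example at $(\kappa_1,\kappa_2)=(0.6,0.7)$.
- **A repair:** Ignoring estimated violations below $1/\log(t+1)$ gives convergence for all $1/2<\kappa_1<\kappa_2\le1$.

Sections II and III give the problem and the algorithm. Section IV states the results, Section V constructs the counterexample, and Section VI concludes. The longer proofs are in the appendices.

## II. Problem Formulation

Consider a CMDP with states $\mathcal S$, actions $\mathcal A$, costs $C_0,\dots,C_m$ and policies $\pi_\theta$. With the limits absorbed into the costs, the problem is
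$$\min_{\theta\in\Theta}J_0(\theta)\quad\text{s.t. } J_i(\theta)\le0,\ 1\le i\le m,\qquad J_i(\theta)=\lim_{L\to\infty}\frac1L\,\mathbb E\sum_{l<L}C_i(s_l,a_l).\tag{1}$$

**Assumption 1** *(Problem).*

1. $\Theta$ is compact and convex, $\mathcal S$ and $\mathcal A$ are compact, and the costs are bounded.
2. Each $J_i$ is twice differentiable, with bounded first and second derivatives.
3. Under every $\pi_\theta$ and from every state, the state distribution after $t$ steps is within total variation $m_c\rho^t$ of the stationary one, where $\rho<1$.
4. The score $\psi_\theta(s,a)=\nabla\log\pi_\theta(a|s)$ is bounded and Lipschitz in $\theta$, uniformly in $(s,a)$.

Items 1–3 are assumed in [1], whose proofs also use a bounded score. We add its Lipschitz continuity, which our counterexample satisfies too. The policy gradient theorem [11] states that, for the stationary chain,
$$\nabla J_i(\theta)=\sum_{l\ge0}\mathbb E\big[(C_i(s_l,a_l)-J_i(\theta))\,\psi_\theta(s_0,a_0)\big].\tag{2}$$
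A feasible $\theta$ is a *KKT point* if there are $\lambda_i\ge0$ with $\lambda_iJ_i(\theta)=0$ such that $-\nabla J_0(\theta)-\sum_{i\ge1}\lambda_i\nabla J_i(\theta)$ is normal to $\Theta$ at $\theta$.

## III. SCAOPO Algorithmic Framework

### A. Summary of the Algorithm

A run starts at an index $t_0\ge1$ with zero estimates. Stored experiences with earlier indices are arbitrary. At iteration $t$ the agent draws $a_t\sim\pi_{\theta^t}(\cdot|s_t)$ and, with $T=T_t$, forms
$$\tilde J_i^t=\frac1{2T}\sum_{k=t-2T+1}^{t}C_i(s_k,a_k),\qquad \tilde g_i^t=\frac1T\sum_{k=t-2T+1}^{t-T}\psi_{\theta^t}(s_k,a_k)\sum_{l=0}^{T-1}\big(C_i(s_{k+l},a_{k+l})-\hat J_i^t\big),\tag{3}$$
$$\hat J_i^t=(1-\alpha_t)\hat J_i^{t-1}+\alpha_t\tilde J_i^t,\qquad \hat g_i^t=(1-\alpha_t)\hat g_i^{t-1}+\alpha_t\tilde g_i^t.\tag{4}$$
For constants $\varsigma_i>0$, the surrogates are
$$\bar J_i^t(\theta)=\hat J_i^t+(\hat g_i^t)^{\mathsf T}(\theta-\theta^t)+\varsigma_i\|\theta-\theta^t\|^2.\tag{5}$$
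In an *objective update*, $\bar\theta^t$ minimizes $\bar J_0^t$ on $\Theta$ subject to $\bar J_i^t\le0$ for $i\ge1$. If that problem is infeasible, a *feasible update* minimizes $\max_{i\ge1}\bar J_i^t$ instead. Then
$$\theta^{t+1}=\theta^t+\beta_td^t,\qquad d^t=\bar\theta^t-\theta^t.\tag{6}$$

### B. A Dead-Zone Variant

Write $[z]^+=\max\{z,0\}$. Our variant replaces the constant term of (5), for $i\ge1$, by
$$\hat J_i^{t,\circ}=\min\{\hat J_i^t,0\}+[\hat J_i^t-\delta_t]^+,\qquad\delta_t=1/\log(t+1).\tag{7}$$
The surrogate then prevents a small violation from growing but does not try to repair it. Dead zones are a classical tool in adaptive control [12].

## IV. Convergence Analysis

**Assumption 2** *(Schedule).* The sequences $\alpha_t,\beta_t\in(0,1]$ are non-increasing, with $\alpha_t\sim\bar\alpha t^{-\kappa_1}$ and $\beta_t\sim\bar\beta t^{-\kappa_2}$, where $\bar\alpha,\bar\beta>0$ and $1/2<\kappa_1<\kappa_2\le1$. The window $T_t$ is non-decreasing, $T_t=O(\log t)$, and $\rho^{T_t}=O(1/t)$.

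These are the typical steps of [1] and the window used in its proof. Below, $K$ and $c$ are positive constants that may change from line to line. Define
$$r_t=\Big\lceil\frac{\log^2t}{\alpha_t}\Big\rceil,\qquad\tau_t=r_t\beta_t,\qquad\eta_t=\sqrt{\alpha_t}\log^3t,\qquad e_t=\eta_t+\sum_{k=t-r_t}^{t-1}\beta_k\|d^k\|.\tag{8}$$
We call $[t-r_t,t]$ the *memory window* of $t$. Each of $\tau_t,\eta_t,e_t$ is $O(t^{-c})$.

Let $\mathcal F_t$ be the history through iteration $t$. Given $t_1\ge t_0$, define noiseless averages $\check J_i^t,\check g_i^t$ as follows. They equal $\hat J_i^t,\hat g_i^t$ at $t=t_1-1$, and afterwards follow (4) with inputs $J_i(\theta^t),\nabla J_i(\theta^t)$. Let $E(t_1)$ be the event
$$|\hat J_i^t-\check J_i^t|+\|\hat g_i^t-\check g_i^t\|\le\eta_t\quad\text{for all }t\ge t_1\text{ and all }i.\tag{9}$$

**Lemma 1** *(Accuracy of the estimates).* For large $t_1$, $\Pr(E(t_1)\mid\mathcal F_{t_1-1})\ge1-1/t_1$. On $E(t_1)$,
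$$|\hat J_i^t-J_i(\theta^t)|+\|\hat g_i^t-\nabla J_i(\theta^t)\|\le Ke_t\quad\text{if }t-r_t\ge t_1.\tag{10}$$
For $2t_1\le u\le v$ and any bounded sequence $z_k\ge0$,
$$\sum_{t=u}^v\beta_t\sum_{k=t-r_t}^{t-1}\beta_kz_k\le K\tau_u\Big(1+\sum_{t=u}^v\beta_tz_t\Big),\tag{11}$$
$$\sum_{t=u}^v\beta_te_t^2\le2\sum_{t=u}^v\beta_t\eta_t^2+K\tau_u^2\Big(1+\sum_{t=u}^v\beta_t\|d^t\|^2\Big).\tag{12}$$
The constants depend only on the schedule, the dimensions and the assumed bounds.

The proof is in Appendix A.

**Slater condition:** As in [1], this holds at $\theta$ if some $\theta'\in\Theta$ satisfies
$$J_i(\theta)+\nabla J_i(\theta)^{\mathsf T}(\theta'-\theta)+\varsigma_i\|\theta'-\theta\|^2<0\quad\text{for all }i\ge1.$$

Call an iteration *$\Lambda$-regular* if it is an objective update with Lagrange multipliers of sum at most $\Lambda$. We use two standard facts.

- **(F1)** Suppose the Slater condition holds on a compact set. Then, for some $\Lambda$, every iteration close enough to that set and with small enough estimation errors is $\Lambda$-regular. Indeed, by compactness some point makes all surrogate constraints at most $-c$. Evaluating the Lagrangian there bounds the multipliers.
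- **(F2)** Suppose $\theta^t\to\theta^*$, $d^t\to0$ and the errors vanish along a sequence of $\Lambda$-regular iterations. Then $\theta^*$ is a KKT point, by passing to the limit in the optimality conditions.

**Lemma 2** *(Accumulated steps).* Fix $\Lambda$. On $E(t_1)$, if $u\ge2t_1$ is large and iterations $u,\dots,v$ are $\Lambda$-regular, then
$$\sum_{t=u}^v\beta_t\|d^t\|^2\le K\Big(1+\sum_{t=u}^v\beta_t\eta_t\Big).\tag{13}$$

We can now state the main results.

**Theorem 1** *(Convergence above the threshold).* Let Assumptions 1 and 2 hold with $\kappa_1+2\kappa_2>2$. Almost surely on the event that all limit points satisfy the Slater condition, $J_0(\theta^t)$ converges and every limit point is a KKT point.

**Theorem 2** *(Failure at and below the threshold).* For any $\varsigma_0,\varsigma_1>0$ there is a CMDP with one constraint, finite $\mathcal S$ and $\mathcal A$, independent states and a box $\Theta$, with the following properties.

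1. Assumption 1 holds, and the Slater condition holds at every point of $\Theta$.
2. For every schedule satisfying Assumption 2 with $\kappa_1+2\kappa_2\le2$, and every initial point, the following event has positive probability: $J_0(\theta^t)$ does not converge, and the iterates have a feasible limit point that is not a KKT point.
3. For each such schedule and all large $t_0$, some strictly feasible initial point makes this probability at least $1-2/t_0$.

**Theorem 3** *(The dead zone removes the threshold).* With the modification (7), the conclusion of Theorem 1 holds for every schedule satisfying Assumption 2.

Appendix B proves Lemma 2 and Theorems 1 and 3. Theorem 2 is proved in Section V and Appendices C–E.

**Remark 1** *(Relation to [1]).* The step of [1] that fails is the claim $\|\bar\theta^t-\theta^t\|\to0$ in its Lemma 3, for which the reader is referred to [2]. By (F2), this claim is false in our example. The exponents used in the simulations of [1], $(0.6,0.8)$ and $(0.6,0.9)$, lie above the threshold.

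**Remark 2** *(Scope).* The threshold is exact for the class in Assumption 1. The Hessians in our example exist everywhere and are bounded, but they are not continuous. We do not determine the threshold for smoother classes. Theorems 1 and 3 do not cover runs in which only some limit points satisfy the Slater condition.

## V. Construction of the Counterexample

Multiplying $C_i$ and $\varsigma_i$ by a common positive factor does not change the iterates when $m=1$. We may therefore take $\varsigma_0=\varsigma_1=1/2$.

### A. A Ratchet

Minimizing $f+y$ subject to $h-y\le0$ and $y\ge0$ amounts to minimizing $f+[h]^+$. Suppose $f$ and $h$ have slopes $\varepsilon a$ and $\varepsilon b$, and the estimate of $h$ is $\varepsilon^2z$. We will see that the surrogate step is approximately $\varepsilon D(a,b,z)$, where
$$D(a,b,z)=\arg\min_{\Delta\in\mathbb R}\ \Big\{a\Delta+\tfrac12\Delta^2+\big[z+b\Delta+\tfrac12\Delta^2\big]^+\Big\}.$$
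The value $\Delta=D(a,b,z)$ is characterized by
$$(1+\lambda)\Delta=-(a+\lambda b),\qquad\lambda\in\partial[\cdot]^+(Q)\subseteq[0,1],\qquad Q=z+b\Delta+\tfrac12\Delta^2.\tag{14}$$
For bounded $(a,b)$, the map $D$ is bounded and continuous, and it is constant in $z$ near $+\infty$ and near $-\infty$. It is therefore uniformly continuous there.

**Lemma 3** *(Ratchet).* Let $Z$ be standard normal. There are smooth functions $F,H$ with a common period, and $c_0>0$, such that
$$G(\varphi,\xi)=D\big(F'(\varphi),H'(\varphi),H(\varphi)+\xi\big)$$
satisfies $\mathbb E\,G(\varphi,Z)\ge5c_0$ for every $\varphi$.

Thus centered noise produces a forward drift everywhere on a periodic landscape. The proof is in Appendix C.

### B. A Track

By Assouad's embedding theorem [13], there is a map $\Gamma:[-2,2]\to\mathbb R^{n_\Gamma}$ with $\|\Gamma(u)-\Gamma(u')\|\asymp|u-u'|^{1/3}$.

We use the following case of Whitney's extension theorem [14, Ch. VI, Thm. 4]. If a function on a compact set has increments $O(\|z-z'\|^3)$, then it has an extension with bounded Lipschitz Hessian whose first two derivatives vanish on the set. Applying this to $\Gamma^{-1}$ gives $W_0$ with
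$$|W_0(z)-u|\le K\|z-\Gamma(u)\|^3,\qquad\|\nabla W_0(z)\|\le K\|z-\Gamma(u)\|^2.\tag{15}$$

For $p\ge p_0$, with $p_0$ large, put
$$\ell(p)=\frac1{p\log p},\qquad\varphi(p)=\int_{p_0}^p\frac{dp'}{\ell(p')},\qquad R(p)=p^{-2/5},\qquad\omega(p)=2\cos(\log\log\log p).$$
Note that $\omega'=o(\ell)$ and $\ell=o(R)$. Let $\bar\Gamma$ be the convolution of $\Gamma\circ\omega$ with a fixed smooth probability density on $[-1,1]$. Then $\bar\Gamma-\Gamma\circ\omega$, $\bar\Gamma'$ and $\bar\Gamma''$ are all $O(p^{-1/3})$. The track is
$$\gamma(p)=\big(e^{\mathrm ip},\ e^{\mathrm ip^{2/3}},\ e^{\mathrm ip^{1/3}},\ 1/\log p,\ \bar\Gamma(p)\big)\in\mathbb C^3\times\mathbb R\times\mathbb R^{n_\Gamma}.$$
We view this as a real space with points $q=(q_1,\dots,q_5)$. The first two derivatives of every component of $\gamma$ except the first are $O(p^{-1/3})$.

The track stays away from itself: if $p\le p'$ and $\|\gamma(p)-\gamma(p')\|\le4R(p)$, then $p'-p=o(1)$ as $p\to\infty$. This follows by reading three components in turn.

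- The fourth gives $p'-p=O(p^{3/5}\log^2p)$.
- The phases of the third then differ by $o(1)$, hence by $O(R)$. So $p'-p=O(p^{4/15})$.
- The phases of the second then differ by $o(1)$, hence by $O(R)$. So $p'-p=O(p^{-1/15})$.

Consider the open tube of points
$$q=\gamma(p)+\nu,\qquad p>p_0,\quad\|\nu\|<2R(p),\quad\nu_1\in\mathbb Re^{\mathrm ip}.$$
The representation is unique, because $p\equiv\arg q_1\pmod{2\pi}$ and two possible values of $p$ differ by less than 1. So $p$ and $\nu$ are smooth functions of $q$, with bounded first and second derivatives. Since $\nu_1$ is radial,
$$\|\nabla p\|=1+O(R),\qquad\nu\perp\nabla p,\qquad\nabla\tfrac12\|\nu\|^2=\nu-(\nu^{\mathsf T}\gamma')\nabla p,\qquad\nu^{\mathsf T}\gamma'=O(p^{-1/3}\|\nu\|).\tag{16}$$

### C. The Objective and the Constraint

The *inner tube* is $\{p\ge p_0+2,\ \|\nu\|\le R\}$. Let $\chi$ be a product of smooth cutoffs in $p$ and in $\|\nu\|^2/R^2$, equal to 1 on the inner tube and supported in $\{p\ge p_0+1,\ \|\nu\|\le3R/2\}$. Define
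$$f=\chi\cdot\big(\ell^2F(\varphi)+\tfrac12\|\nu\|^2\big),\qquad h=\chi\cdot\ell^2H(\varphi),\qquad W=W_0(q_5)+\chi\cdot\big(\omega(p)-W_0(q_5)\big),$$
with the products extended by zero.

For $j\le2$, the $j$th derivative of $\chi$ is $O(R^{-j})$. The $j$th derivative of each factor multiplying $\chi$ is $O(R^{2-j})$, where we use (15) for the last one. So the products are $C^2$ off the hyperplane $q_4=0$, with bounded Hessians. Their values and gradients are $O(R)=O(|q_4|^3)$, so they are twice differentiable on the hyperplane as well. For large $p_0$ we have $|h|\le1/4$.

Let $\mathcal Q$ be a cube containing the unit neighborhood of the tube. On $\Theta=\mathcal Q\times[-1,1]\times[0,1]$, with $\theta=(q,x,y)$, set
$$J_0=f(q)-W(q)x-\tfrac12x^2+y,\qquad J_1=h(q)-y.\tag{17}$$
The Slater condition holds everywhere, since $\theta'=(q,x,1)$ gives $h-1+(1-y)^2/2\le-1/4$.

The ratchet will carry $q$ along the track, so that $W$ swings between $-2$ and $2$. Each swing raises the well in which $x$ rests until $x$ falls into the other one.

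### D. Realization as a CMDP

Let $\Phi_1,\dots,\Phi_n$ list the functions $J_0,J_1,1,\|\theta\|^2$ and the coordinates of $\theta$. Choose $B$ with $|\Phi_j|\le B/2$. The actions are the pairs $(j,\pm)$, and in every state
$$\pi_\theta(j,\pm)=\frac{1\pm\Phi_j(\theta)/B}{2n}.$$
A state is a table $s\in\{-M,M\}^{\mathcal A\times\{0,1\}}$, drawn afresh at each step with independent entries. The costs are $C_i(s,a)=s(a,i)$.

If the entry $((j,\pm),i)$ has mean $\pm nBb_{ij}$, then the $i$th average cost is $\sum_jb_{ij}\Phi_j$. We choose the means that give (17). Assumption 1 then holds. The large constant $M$ is fixed in Appendices D and E, independently of the schedule.

**Lemma 4** *(The iterates follow the track).* Let $\kappa_1+2\kappa_2\le2$, let $t_1$ be large, and put $\theta^\star=(\gamma(\sqrt{t_1}),0,1/2)$. Suppose
$$\|\theta^{t_1}-\theta^\star\|+\|\hat g_0^{t_1-1}\|+\|\hat g_1^{t_1-1}\|\le t_1^{-1/4}.\tag{18}$$
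Then, with conditional probability at least $1-2/t_1$, for all $t\ge t_1$ the point $q^t$ lies in the inner tube and $t^{1/8}\le p(q^t)\le2\sqrt t$.

Appendix D proves this lemma, and Appendix E deduces Theorem 2.

**Remark 3** *(CSSCA).* With the surrogate of [2, Eq. (12)] and zero convex part, CSSCA is (4)–(6) driven by the values and gradients of i.i.d. sample functions. Theorems 1–3 hold for it too. Here (9) follows directly from Azuma's inequality.

For Theorem 2, take sample functions $\sum_j\zeta_{ij}\Phi_j$ with independent two-valued coefficients of means $b_{ij}$. Let the constraint's coefficient of the constant feature be $\pm M$, and give the other coefficients a large range independent of $M$. The constraint samples then have variance $M^2+O(1)$, and changing the means preserves the support. Appendices D and E need nothing more.

## VI. Conclusion

For power-law steps and under the Slater condition, SCAOPO is guaranteed to have only KKT limit points exactly when $\sum_t\beta_t\sqrt{\alpha_t}<\infty$. When the series diverges, repeated repairs of spurious violations can do unbounded work against the objective. A dead zone stops these repairs and recovers the whole Robbins-Monro range.

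## Appendix A: Proof of Lemma 1

Put $w_{k,t}=\alpha_k\prod_{j=k+1}^t(1-\alpha_j)$. Fix $t\ge t_1$, and choose an integer $L=O(\log t)$ with $L\ge4T_t$ and $\rho^{L/2}\le1/t$. Let $\zeta_k$ be $\tilde J_i^k-J_i(\theta^k)$ or a coordinate of $\tilde g_i^k-\nabla J_i(\theta^k)$. Then $|\zeta_k|\le K\log t$, and we must bound $\sum_{k=t_1}^tw_{k,t}\zeta_k$.

Indices $k<t/2$ have total weight $O(e^{-t\alpha_t/2})$. Every other weight is $O(\alpha_t)$, so indices $k<t_1+L$ contribute $O(\alpha_t\log^2t)$.

For a remaining $k$, condition on $\mathcal F_{k-L}$. During the next $L$ steps, $\theta$ moves by $O(L\beta_t)$ and $\hat J_i$ moves by $O(L\alpha_t)$. A bounded score makes the policy Lipschitz in total variation. We can therefore couple these steps with the chain of the frozen policy $\pi_{\theta^{k-L}}$, with failure probability $O(L^2\beta_t)$. This frozen-policy comparison follows [1].

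Passing to the frozen chain, and replacing $\theta^k,\hat J_i^k$ by their values at $k-L$, changes the conditional mean of $\zeta_k$ by $O(L^3\alpha_t)$. At the start of the stored window, the frozen chain is within $O(1/t)$ of stationarity. In stationarity, the value estimate is unbiased. The mean of the gradient estimate is the sum of the first $T_k$ terms of (2), because the score has mean zero and the baseline is now constant. The omitted tail is $O(\rho^{T_k})=O(1/t)$. Hence
$$|\mathbb E[\zeta_k\mid\mathcal F_{k-L}]|\le K\alpha_t\log^3t.$$

Within each residue class modulo $L$, the centered terms are martingale differences. Also $\sum w_{k,t}^2\le K\alpha_t$. Azuma's inequality bounds each class sum by $K\sqrt{\alpha_t}\log^{3/2}t$, except with probability $t^{-4}$. The total is $o(\eta_t)$, and a union bound gives (9).

Terms before the memory window have total weight at most $e^{-\log^2t}$ and size $O(\log t)$. Lipschitz continuity of $J_i$ and $\nabla J_i$ now gives (10).

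An index $k$ lies in the window of $t$ only if $k\le t\le k+Kr_k$. So its total outer weight in (11) is $O(\tau_u)$. Moreover, the indices below $u$ that occur have $\sum\beta_k=O(\tau_u)$. This proves (11). Cauchy-Schwarz and (11) with $z_k=\|d^k\|^2$ give (12). ∎

## Appendix B: Proofs of Lemma 2 and Theorems 1 and 3

### A. Proof of Lemma 2

Test the optimality condition of a regular iteration at $\theta^t$ and use complementary slackness. This gives
$$(\hat g_0^t)^{\mathsf T}d^t\le\sum_{i\ge1}\lambda_i\hat J_i^t-2\varsigma_0\|d^t\|^2.$$
Feasibility gives $(\hat g_i^t)^{\mathsf T}d^t\le-\hat J_i^t-\varsigma_i\|d^t\|^2$. By smoothness, (10) and Young's inequality, for large $t$,
$$J_0(\theta^{t+1})\le J_0(\theta^t)+\beta_t\Big(\Lambda\sum_{i\ge1}[\hat J_i^t]^+-\varsigma_0\|d^t\|^2+Ke_t^2\Big),\tag{19}$$
$$J_i(\theta^{t+1})\le J_i(\theta^t)+\beta_t\big(-\hat J_i^t+Ke_t^2\big),\qquad i\ge1.\tag{20}$$

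We must bound $\sum\beta_t[\hat J_i^t]^+$ without paying for the lag to the first power. Put
$$\mu_t=2\beta_t/\alpha_t,\qquad X_t=\check J_i^{t-1},\qquad Y_t=J_i(\theta^t)-\mu_tX_t.$$
Since $\hat J_i^t=X_t+O(\eta_t)$, (4) and (20) give
$$X_{t+1}=(1-\alpha_t+2\beta_t)X_t+\alpha_tY_t,\qquad Y_{t+1}\le(1-2\beta_t)Y_t+\beta_t(1-2\mu_t)X_t+K\epsilon_t,$$
where $\epsilon_t=\beta_t(\eta_t+e_t^2)+|\mu_{t+1}-\mu_t|$. All coefficients are nonnegative for large $t$. Hence the bounded quantity $V_t=[Y_t]^++\mu_t[X_t]^+$ satisfies
$$V_{t+1}\le V_t-\beta_t[X_t]^++K\epsilon_t.$$

As a ratio of monotone sequences, $\mu$ has variation $O(t^{\kappa_1-\kappa_2})$ on $[t,2t]$. Its total variation is therefore finite, and
$$\sum_{t=u}^v\beta_t[\hat J_i^t]^+\le K\Big(1+\sum_{t=u}^v\beta_t(\eta_t+e_t^2)\Big).\tag{21}$$
Sum (19) and insert (21) and (12). For large $u$, the term $K\tau_u^2\sum\beta_t\|d^t\|^2$ is absorbed on the left. This gives (13). ∎

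### B. Proof of Theorem 1

Almost surely $E(t_1)$ occurs for some large $t_1$. By (F1), applied to the limit set, all late iterations are $\Lambda$-regular for some $\Lambda$. Since $\sum\beta_t\eta_t<\infty$, Lemma 2 gives $\sum\beta_t\|d^t\|^2<\infty$. By (12) and (21), the positive terms in (19) are summable. Hence $J_0(\theta^t)$ converges.

Suppose a limit point $\theta^*$ is not a KKT point. By (F2), there is a ball $U$ about $\theta^*$ such that $\|d^t\|\ge c$ whenever $\theta^t\in U$ and $t$ is large. Thus $\sum\beta_t\mathbf 1\{\theta^t\in U\}<\infty$, and the total length of the steps taken from $U$ is finite. A sufficiently late visit near $\theta^*$ is therefore never followed by an exit from $U$. This contradicts $\sum\beta_t=\infty$. ∎

### C. Proof of Theorem 3

Lemma 1 is unchanged, and (F1) and (F2) still apply because $\delta_t\to0$. Inequalities (19) and (20) hold with $\hat J_i^{t,\circ}$ in place of $\hat J_i^t$.

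Put $V_t=[J_i(\theta^t)-\delta_t/2]^+$, and note that $e_t+\beta_t=o(\delta_t)$. For large $t$ there are two cases.

- If $J_i(\theta^t)<\delta_t/4$, then $V_t=V_{t+1}=[\hat J_i^{t,\circ}]^+=0$.
- Otherwise $0\le\hat J_i^{t,\circ}\le V_t$, and we apply (20).

In both cases,
$$V_{t+1}\le V_t-\beta_t[\hat J_i^{t,\circ}]^++K\beta_te_t^2+\delta_t-\delta_{t+1}.$$
So (21) holds for $\hat J_i^{t,\circ}$ without the term $\eta_t$. Since $\sum\beta_t\eta_t^2<\infty$ under Assumption 2, (19) and (12) give $\sum\beta_t\|d^t\|^2<\infty$. The proof ends as for Theorem 1. ∎

## Appendix C: Proof of Lemma 3

The map $D$ is non-increasing in $a$, and equals $-a$ for very negative $z$. So $\mathbb E\,D(a,b,z+Z)$ is continuous and strictly decreasing in $a$. For $b>0$, (14) shows that it is negative at $a=0$ and positive at $a=-b$. Its unique zero is therefore
$$a^*(z,b)=-b\,\vartheta(z,b),\qquad\vartheta(z,b)\in(0,1).$$
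By symmetry, the zero $a^*$ exists for all $b$ and is odd in $b$. It is jointly continuous.

We claim that $\vartheta(1,b)$ is not constant in $b>0$. Suppose it always equals $\vartheta$. Put $\Delta=D(-\vartheta b,b,z)=(\vartheta-\lambda)b/(1+\lambda)$.

- If $\Delta>0$, then $\lambda<1$ and $Q\le0$, so $b\Delta\le|z|$.
- If $\Delta<0$, then $\lambda>0$, $Q\ge0$ and $|\Delta|\le b$, so $b|\Delta|\le2|z|$.

For fixed $z$ and $b\to\infty$, it follows that $\Delta\to0$ and $\lambda\to\vartheta\in(0,1)$. So eventually $Q=0$, and $b\Delta\to-z$. Dominated convergence gives
$$0=b\,\mathbb E\,D(-\vartheta b,b,1+Z)\to-1,$$
which is a contradiction.

Hence there are $b_1,b_2>0$ and a compact interval $I$ about 1 on which $\vartheta(\cdot,b_2)>\vartheta(\cdot,b_1)$. Let $H$ be the sawtooth that crosses $I$ upward with slope $b_1$ and downward with slope $-b_2$. Over one period,
$$\int a^*(H,H')\,d\varphi=\int_I\big(\vartheta(z,b_2)-\vartheta(z,b_1)\big)\,dz>0.$$
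By dominated convergence, the integral stays positive after a slight mollification of $H$.

A continuous periodic function with positive mean lies strictly above some smooth periodic function with mean zero. So there is a smooth periodic $F$ with $F'<a^*(H,H')$. Then $\mathbb E\,G(\varphi,Z)$ is positive, continuous and periodic, which proves the lemma. ∎

## Appendix D: Proof of Lemma 4

All $o(\cdot)$ terms are uniform as $t_1\to\infty$, and probabilities are conditional on $\mathcal F_{t_1-1}$. Write $p_t=p(q^t)$, $\nu_t=\nu(q^t)$ and $\varphi_t=\varphi(p_t)$. Define
$$\sigma_t=M\sqrt{\bar\alpha/2}\;t^{-\kappa_1/2},\qquad\xi_t=(\hat J_1^t-\check J_1^t)/\sigma_t,\qquad n_t=r_t\lceil\log^2t\rceil.$$

**1. The noise averages like a Gaussian.** We show that, for large $M$ and with probability at least $1-1/t_1$,
$$\frac1{n_u}\sum_{k=u}^{u+n_u-1}G(\varphi,\xi_k)\ge c_0\quad\text{for all }u\ge2t_1\text{ and all }\varphi.\tag{22}$$
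Choose finitely many bounded functions $g$, each with three bounded derivatives, such that every $G(\varphi,\cdot)$ is uniformly within $c_0$ of one of them.

Fix $k\in[u,u+n_u)$. The range $k-r_u<j\le k$ splits into $O(\log u)$ stretches on which $T_j$ is constant. On each stretch, $w_{j,k}$ has size and variation $O(\alpha_u)$. By summation by parts, replacing $\tilde J_1^j$ by $C_1(s_j,a_j)$ changes the weighted sum by $O(\alpha_u\log^2u)$. Hence
$$\xi_k=\sigma_k^{-1}\sum_{j=k-r_u+1}^kw_{j,k}\big(C_1(s_j,a_j)-J_1(\theta^j)\big)+o(1).$$
The brackets are bounded martingale differences with conditional variance in $[M^2-2,M^2]$. Also $\sum_jw_{j,k}^2\sim\alpha_k/2\sim\sigma_k^2/M^2$.

Replace the brackets one at a time by independent $\mathcal N(0,M^2)$ variables, expanding $g$ to third order (Lindeberg's method). This gives
$$\big|\mathbb E[g(\xi_k)\mid\mathcal F_{k-r_u}]-\mathbb E\,g(Z)\big|\le\|g''\|_\infty/M^2+o(1).$$
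Choose $M$ so that $\|g''\|_\infty/M^2\le c_0/2$ for every $g$.

Apply Azuma's inequality to each residue class modulo $r_u$. The average of $g(\xi_k)$ is within $c_0$ of the average of these conditional means, except with probability $Kr_ue^{-c\log^2u}$. Lemma 3 and a union bound give (22).

From now on we assume (22) and $E(t_1)$, and the argument is deterministic. In particular, $|\xi_t|\le K\log^3t$.

**2. The first violation.** We prove that, for all $t\ge t_1$, the point $q^t$ lies in the tube and
$$\|\nu_t\|\le R(p_t)/2,\qquad\ell(p_t)^2\le\sigma_t.\tag{23}$$
This holds at $t_1$. Suppose it first fails at $t^*$. Up to that time,
$$|p_t-\sqrt{t_1}|\le1+K\sum_{k\le t}\beta_k=o(\sqrt t).$$
So $p_t\le2\sqrt t$ and $R(p_t)\ge ct^{-1/5}$. The latter dominates $\eta_t$, $\beta_t$ and $t^{-1/4}$. Since $\kappa_1>1/2$, the second inequality in (23) gives $p_t\ge t^{1/8}$. Thus (23) implies the lemma, and all steps up to $t^*$ stay in the inner tube.

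In the inner tube, (16) gives
$$\nabla_qJ_0=\nu+\big(\ell F'(\varphi)+o(\ell)+O(p^{-1/3}\|\nu\|)\big)\nabla p,\qquad\nabla_qJ_1=\big(\ell H'(\varphi)+o(\ell)\big)\nabla p.\tag{24}$$
Every update has the form
$$\bar\theta^t=\Pi_\Theta\Big(\theta^t-\frac{\hat g_0^t+\lambda_t\hat g_1^t}{1+\lambda_t}\Big),\qquad\lambda_t\in[0,\infty].\tag{25}$$
Here the projection acts coordinatewise, and $\lambda_t=\infty$ covers the case $\min_\Theta\bar J_1^t\ge0$. By (F1), the iteration is $\Lambda$-regular whenever $t-r_t\ge t_1$, for a fixed $\Lambda$.

**3. The iterate stays near the track.** Over a memory window, $p$ changes by $o(1)$. By (9), (18) and (24), the $q$-components of both gradient estimates are $O(R)$. So $d_q^t=O(R)$, the projection does not affect $q$, and $q$ moves by $o(R)$ over a window.

Consequently $\|\nu_t\|=o(R)$ if $t-r_t<t_1$. Otherwise $\hat g_{0,q}^t=\nu_t+o(R)$ and $\hat g_{1,q}^t=o(R)$, so
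$$d_q^t=-\frac{\nu_t+o(R)}{1+\lambda_t}.$$
The function $\|\nu\|^2/R^2$ has gradient $2(\nu+o(R))/R^2$ and Hessian $O(R^{-2})$. It therefore changes by $o(1)$ per step, and decreases whenever $\|\nu_t\|\ge R/4$. So the first inequality in (23) holds at $t^*$, and the second must fail there.

**4. A block before the violation.** Write $t=t^*$ and $\varepsilon=\sqrt{\sigma_t}$. Since this is the first violation, $\ell(p_t)>\varepsilon$ and $\ell(p_t)\sim\varepsilon$. Also $t>4t_1$, because $p\ge\sqrt{t_1}/2$ until then. Put
$$N=\big\lfloor(\beta_t\varepsilon^2\log^4t)^{-1}\big\rfloor,\qquad\mathcal B=\{t-N,\dots,t-1\}.$$
The hypothesis $\kappa_1+2\kappa_2\le2$ gives $\beta_t\varepsilon^2\ge c/t$, so $N=O(t/\log^4t)$. Hence, for $k\in\mathcal B$,
$$\beta_k\sim\beta_t,\qquad\sigma_k=\varepsilon^2\big(1+O(\log^{-4}t)\big),\qquad S:=\sum_{k\in\mathcal B}\beta_k\sim\varepsilon^{-2}\log^{-4}t.\tag{26}$$

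Write $\langle z\rangle=S^{-1}\sum_{\mathcal B}\beta_kz_k$. Since $\sum_{\mathcal B}\beta_k\eta_k=o(1)$, Lemma 2 and (12) give
$$\sum_{\mathcal B}\beta_k\|d^k\|^2\le K,\qquad\langle\|d\|^2\rangle\le K\varepsilon^2\log^4t,\qquad\langle e^2\rangle=o(\varepsilon^2).\tag{27}$$
By Cauchy-Schwarz, $p$ moves by at most $K\sqrt S=O(p_t/\log t)$ on $\mathcal B$. Hence $\ell(p_k)\sim\varepsilon$ on $\mathcal B$ and on its memory windows.

**5. The other motions are negligible on average.** We bound $\nu$, $d_x$ and $d_y$ in turn.

For $\nu$, equations (10), (16), (24) and (25) show that one step increases $\|\nu\|^2$ by at most
$$\beta_k\big(-c\|\nu_k\|^2+Ke_k^2+K(p_k^{-2/3}+\beta_k)\|d^k\|^2\big).$$
Sum over $\mathcal B$ and use (27). Since $R^2+p^{-2/3}+\beta=O(t^{-c})$, we obtain $\langle\|\nu\|^2\rangle=o(\varepsilon^2)$.

For $d_x$, put $v_k=x^k+W(q^k)=-\partial_xJ_0(\theta^k)$. By (25), either $d_x^k$ has the sign of $v_k$, or $|d_x^k|\le Ke_k$. Since $\|\nabla W\|=O(\varepsilon)$,
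$$|v_{k+1}|\ge|v_k|+\beta_k\big(|d_x^k|-Ke_k-K\varepsilon\|d^k\|\big).$$
As $v_k$ is bounded, $\langle|d_x|\rangle=o(\varepsilon)$.

For $d_y$, equation (25) reads
$$\bar y^k=\Pi_{[0,1]}\Big(y^k-\frac{1-\lambda_k+O(e_k)}{1+\lambda_k}\Big).\tag{28}$$
If $d_y^k>0$, then $\lambda_k>0$, so $\bar J_1^k(\bar\theta^k)=0$. Since $y\ge0$, we also have $\hat J_1^k\le K\eta_k$. It follows that $[d_y^k]^+\le K(\eta_k+e_k^2+\|d^k\|^2)$. Together with $|\sum_{\mathcal B}\beta_kd_y^k|\le1$, this gives $\langle|d_y|\rangle\le K\varepsilon^2\log^4t$.

Finally, the lag in the constraint estimate satisfies
$$|\check J_1^k-h(q^k)+y^k|\le K\varepsilon e_k+\sum_{j=k-r_k}^{k-1}\beta_j|d_y^j|.$$
By (11) and (27), the right side has average $o(\varepsilon^2)$. By (26), $(\sigma_k-\varepsilon^2)\xi_k=o(\varepsilon^2)$.

Markov's inequality now shows that all but a fraction $o(1)$ of the indices in $\mathcal B$ are *good*, meaning
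$$e_k+\|\nu_k\|+|d_x^k|+|d_y^k|=o(\varepsilon),\qquad\hat J_1^k+y^k=\varepsilon^2\big(H(\varphi_k)+\xi_k+o(1)\big).$$

**6. Good steps are ratchet steps.** Put $\Delta_k=\nabla p(q^k)^{\mathsf T}d_q^k/\varepsilon$. At a good index, with $F$ and $H$ evaluated at $\varphi_k$, (24) and (25) give
$$(1+\lambda_k)\Delta_k=-(F'+\lambda_kH')+o(1),\qquad\bar J_1^k(\bar\theta^k)=\varepsilon^2Q_k-\bar y^k,$$
where $Q_k=H+\xi_k+H'\Delta_k+\Delta_k^2/2+o(1)$. There are two cases.

- Suppose $\bar y^k>0$. Then (28) and $d_y^k=o(1)$ give $\lambda_k\ge1-o(1)$. The constraint is therefore active, so $0<\bar y^k=\varepsilon^2Q_k<1$. Now (28) gives $\lambda_k=1+o(1)$.
- Suppose $\bar y^k=0$. Then $\lambda_k\le1+o(1)$, $Q_k\le0$ and $\lambda_kQ_k=0$.

In both cases $\lambda_k$ is within $o(1)$ of $\partial[\cdot]^+(Q_k)$. So $\Delta_k$ satisfies (14) with data perturbed by $o(1)$. Uniform continuity gives $\Delta_k=G(\varphi_k,\xi_k)+o(1)$.

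At every index, $|\Delta_k|\le K+K(e_k+\|\nu_k\|)/\varepsilon$. Hence the indices that are not good contribute $o(1)$ to $\langle\Delta\rangle$.

Split $\mathcal B$ into consecutive pieces $[u,u+n_u)$ and a remainder of length $o(N)$. By (27), the variation of $\varphi_k$ on a piece, averaged over the pieces, is at most
$$K\varepsilon^{-1}n_t\beta_t\langle\|d\|\rangle=O(\tau_t\log^4t)=o(1).$$
So (22) and uniform continuity of $G$ give $\langle\Delta\rangle\ge c_0-o(1)$. Therefore
$$p_t-p_{t-N}=\varepsilon S\langle\Delta\rangle+O(\beta_t)\ge c\,p_t\log^{-3}t.$$
By (26),
$$\ell(p_{t-N})^2\ge\varepsilon^2(1+c\log^{-3}t)>\sigma_{t-N}.$$
Thus (23) already failed at $t-N$, which is a contradiction. ∎

## Appendix E: Proof of Theorem 2

Part 1 was verified in Section V.

**1. Following the track implies failure.** On the event of Lemma 4, we have $f(q^t)\to0$, $h(q^t)\to0$ and
$$W(q^t)=2\cos(\log\log\log t)+o(1).\tag{29}$$
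Every limit point is feasible. By (17), a limit point that is a KKT point has $y=0$ and satisfies one of
$$x=-W,\qquad x=1\text{ and }W\ge-1,\qquad x=-1\text{ and }W\le1.\tag{30}$$

Suppose all limit points are KKT points. Consider the time intervals on which the cosine in (29) decreases from 1 to $-1$. By (30), $x^t\to1$ at their left ends and $x^t\to-1$ at their right ends. The steps vanish, so each interval contains a time with $x^t=1/2+o(1)$ and a later time with $x^t=-1/2+o(1)$. By (30), $W$ tends to $-1/2$ at the former times and to $1/2$ at the latter. This contradicts (29), since the cosine is decreasing. Hence some limit point is not a KKT point.

Next, the hypothesis gives $\kappa_2<3/4$. So Lemma 2 yields $\min_{u\le t\le2u}\|d^t\|\to0$. By (F2) and (29), there are KKT limit points with $W=2$ and with $W=0$. The former have $J_0=-5/2$ and the latter have $J_0\ge-1/2$. So $J_0(\theta^t)$ does not converge.

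Taking $t_1=t_0$ and $\theta^{t_0}=\theta^\star$, which is strictly feasible, proves part 3.

**2. Condition (18) can be reached from any initial point.** Fix a large $t_1$. Consider an auxiliary CMDP with the same policies and cost functions, whose state distribution gives
$$J_0'=\tfrac12\|\theta-\theta^\star\|^2,\qquad J_1'=-1-(\operatorname{diam}\Theta)^2.$$
These are combinations of the $\Phi_j$ with coefficients bounded independently of $\theta^\star$. So one large $M$ keeps all required means inside $(-M,M)$.

In both CMDPs, every finite state-action sequence has positive probability, and the algorithm is the same function of that sequence. It therefore suffices to obtain (18) with positive probability in the auxiliary CMDP.

Work there on $E(\lceil t_1/4\rceil)$. For $t\ge t_1/2$ the surrogate constraint is slack on all of $\Theta$, so $\bar\theta^t=\Pi_\Theta(\theta^t-\hat g_0^t)$. By (10), $\|\bar\theta^t-\theta^\star\|\le Ke_t$. With $z_t=\|\theta^t-\theta^\star\|$, this gives
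$$\|d^t\|\le z_t+Ke_t,\qquad z_{t+1}\le(1-\beta_t)z_t+K\beta_te_t.$$
We claim that, for each fixed $j\ge0$,
$$z_t+e_t\le K_j(\eta_{t_1}+\tau_{t_1}^j)\quad\text{on }[(1-2^{-j-1})t_1,\ t_1].$$
The case $j=0$ is trivial. Given the claim for $j$, the bound on $d^t$ and (8) give the next bound for $e_t$ after $r_{t_1}=o(t_1)$ further steps. Between that time and the start of the next interval, the step sizes sum to at least $c_jt_1^{1/4}$. The recursion for $z_t$ then gives the claim for $j+1$.

For a large fixed $j$, the bound is $O(\eta_{t_1})=o(t_1^{-1/4})$. Since $\|\hat g_0^t\|+\|\hat g_1^t\|\le z_t+Ke_t$, condition (18) follows. Lemma 4 and step 1 now prove part 2. ∎
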